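\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,times}
\usepackage[authoryear,round]{natbib}
\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\E}{\mathrm E}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\OP}{O_{\rm P}}
\newcommand{\oP}{o_{\rm P}}
\newcommand{\ii}{\mathrm i}
\newcommand{\Sig}{\bm\Sigma}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{\bf Generalized Dynamic Factor Models and Volatilities:\\ A Short Proof of Consistency, with Corrected Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Barigozzi and Hallin fit a dynamic factor model to an $n\times T$ panel of returns, fit a second one to the capped log-squared residuals, and state uniform consistency rates for both stages. We give a short, self-contained proof of a corrected form of their result. One stability lemma serves for both stages, and one matrix identity replaces the perturbation theory of dynamic eigenvectors. We use their assumptions, repaired where they cannot be met and completed by conditions that their proof needs: summable joint fourth-order cumulants, idiosyncratic variances bounded away from zero, known and bounded autoregressive orders, and growing truncation lags. Even then, the original rates are false in general. They omit the cost of a maximum over $n$ series, the second-stage kernel bias, and the capping error. Our bounds include these three effects, and counterexamples show that each is real. When the three are dominated, all the original rates follow. For the first effect, $n=O(\sqrt T)$ suffices, and higher-order moment bounds allow any polynomial growth of $n$.\\

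\noindent{\it JEL Classification}: C32, C38, C58.\\
{\it Keywords}: Volatility, Dynamic Factor Models, Uniform consistency, Matrix functions.
\end{abstract}

\section{Introduction}

Large panels of economic time series tend to move together, and factor models attribute this to a few shocks shared by the whole cross-section. In the Generalized Dynamic Factor Model (GDFM) of \citet{FHLR00}, each series responds to those shocks through its own filter. \citet{FHLZ15,FHLZ17} showed how to estimate the model with one-sided filters, by combining dynamic principal components, small vector autoregressions, and static principal components.

In financial panels, volatilities move together as well. \citet{BH16} therefore apply the method twice, first to returns and then to the logarithms of the squared residuals. \citet{BH20}, hereafter BH, state uniform consistency rates for this procedure. Their Proposition~1 concerns the levels, and their main result, Proposition~2, concerns the log-volatilities. The proof follows the estimation error through dynamic eigenvalues, dynamic eigenvectors and their phases, and the rows of those eigenvectors, drawing on a chain of results from \citet{FHLZ17}. It also uses a variance theorem for spectral estimators and a martingale central limit theorem.

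The closest later work is \citet[Theorem 3.1 and Proposition B.2]{BCO24}. They obtain bounds that are uniform over the cross-section of an observed panel, for martingale difference shocks with more than four moments and separated dynamic eigenvalues. They allow weak factors, and their rates can be sharper than ours under light tails. Those results do not cover the volatility stage, for which we know of no argument other than that of BH. For static factor models, simplified proofs are given by \citet{BN20}.

The aim of this paper is a short proof for both stages. It rests on two observations. First, both principal component steps compute a matrix of the form $n^{-1}\Sig\,G(\Sig/n)\,\Sig$, with $G$ a bounded Lipschitz function. The two outer factors turn a crude bound on the middle factor into a bound on every entry. No dynamic eigenvector has to be tracked, and the nonzero dynamic eigenvalues may coincide. Second, if the one-panel result is proved for inputs observed with error, the volatility stage only requires a bound on that error.

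The ingredients have precedents. The bound on the middle factor is a classical inequality \citep[see][]{K85}, which we reprove. Multiplying by the sample matrix to obtain row-wise bounds is a familiar use of the eigenvalue equation \citep{BN02,FLM13,FHLZ17}, and entrywise first-order expansions are the theme of \citet{AFWZ20}.

We do not prove the statements of BH word for word. Their hypotheses, read literally, cannot be met, and after the repairs listed in Remark~\ref{rem:reading} their conclusions are false in general. We prove the statements, for the same estimators, with additional terms for the size of $n$, the second-stage kernel bias, and the capping. Corollary~\ref{cor} recovers all eight original rates when these terms are dominated. Proposition~\ref{prop:counter} shows that each of the three effects can invalidate the original rates.

Section~\ref{sec:mod} sets out the model. Section~\ref{sec:est} recalls the estimators and states the results, and Section~\ref{sec:conc} concludes. Appendix~\ref{app:proof} contains the whole consistency proof, and Appendix~\ref{app:counter} the counterexamples.

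\subsection*{Notation}
Limits are taken along a sequence on which $n,T\to\infty$. The letter $C$ denotes finite constants that depend neither on $n,T$ nor on any running index. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_p$ for the $L^p$ norm, and $\|x\|_{\psi_1}:=\sup_{r\ge1}\|x\|_r/r$. The conjugate transpose is $\dag$ and the lag operator is $L$. For an $n\times n$ matrix $\mbf E$ and an array $x=(x_{it})$, put
\[
|\mbf E|_i:=\Big(\frac1n\sum_{j}|E_{ij}|^2\Big)^{1/2},\quad |\mbf E|_0:=\frac{\|\mbf E\|_F}{n},\quad
[x]_2:=\max_i\Big(\frac1T\sum_t x_{it}^2\Big)^{1/2},\quad [x]_\infty:=\max_{i,t}|x_{it}|,
\]
where $t$ runs over the dates in $\{1,\dots,T\}$ at which $x$ is defined. Note that $\|\mbf E\|/n\le|\mbf E|_0\le\max_{i\ge 1}|\mbf E|_i$. A sign matrix is a diagonal, possibly data-dependent, matrix with diagonal entries $\pm1$.

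\section{A dynamic factor model for levels and volatilities}\label{sec:mod}

As in BH, levels and log-volatilities are taken to be centred, and the numbers of factors to be known.

\subsection{Model and assumptions for levels}

The returns are $Y_{it}=X_{it}+Z_{it}$, with common and idiosyncratic components
\[
X_{it}=\sum_{k\ge0}\mbf b_{ik}'\mbf u_{t-k},\qquad Z_{it}=d_i(L)v_{it}=\sum_{k\ge0}d_{ik}v_{i,t-k},
\]
where $\mbf u_t$ has fixed dimension $q$. In vector form, $\mbf X_t=\mbf B(L)\mbf u_t$. Below, $c_0>0$ is a constant and the orders $S,S'$ are fixed and known. The normalisation of $\mbf u_t$ may depend on $n$.

\begin{assumption}[A1]
The processes $\mbf u$ and $\mbf v$ are centred white noises, orthogonal at all leads and lags, with $\|\Var(\mbf v_t)\|\le C$ and $\Var(v_{it})\ge c_0$. Moreover, $\sum_k(1+k)(\|\mbf b_{ik}\|+|d_{ik}|)\le C$, and $c_i(z):=1/d_i(z)$ is a polynomial of degree at most $S'$, with $c_i(0)=1$ and no zero in $|z|\le1$.
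\end{assumption}

\begin{assumption}[A2]
The cross-section is divided into given blocks of bounded size ($q+1$ in BH). There are a block-diagonal $\mbf A(L)=\mbf I-\sum_{k=1}^S\mbf A_kL^k$ and an $n\times q$ matrix $\mbf H$ such that $\mbf A(L)\mbf X_t=\mbf H\mbf u_t$. For each block, the covariance matrix of $S$ consecutive values of its common component has determinant at least $c_0$.
\end{assumption}

\begin{assumption}[A3]
$\mbf H'\mbf H=n\mbf I_q$ and $\bm\Gamma^u:=\Var(\mbf u_t)=\mathrm{diag}(\mu_1,\dots,\mu_q)$, where $\mu_1\le C$ and $\mu_j-\mu_{j+1}\ge c_0$ for $j\le q$, with $\mu_{q+1}:=0$.
\end{assumption}

\begin{assumption}[A4]
$\|u_{jt}\|_{\psi_1}\le C$, and $\|\bm w'\mbf Z_t\|_{\psi_1}\le C\|\bm w\|$ for all $\bm w\in\mathbb R^n$.
\end{assumption}

\begin{assumption}[A5]
For any four coordinates $x^1,\dots,x^4$ of $(\mbf u,\mbf v)$, repetitions allowed, and any date $t_1$,
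$\sum_{t_2,t_3,t_4}|\mathrm{cum}(x^1_{t_1},x^2_{t_2},x^3_{t_3},x^4_{t_4})|\le C$.
\end{assumption}

Throughout, $p\ge2$ is any number such that, for every interval $I$ of dates and every lag $k$,
\begin{equation}\label{Mp}
\Big\|\sum_{t\in I}\big(x_ty_{t-k}-\E[x_ty_{t-k}]\big)\Big\|_p\le C|I|^{1/2}\qquad\text{for }(x,y)=(Y_i,Y_j)\text{ and }(x,y)=(Z_i,Z_i).
\end{equation}
The value $p=2$ is always admissible, so this is not a further assumption. Indeed, $\Cov(x_ty_{t-k},x_sy_{s-k})$ is a fourth-order cumulant plus two products of covariances. By (A1), (A3), (A5) and multilinearity, each of the three is absolutely summable in $s$, uniformly in $t,k,i,j$.

\subsection{Model and assumptions for volatilities}

Put $\mbf e_t:=\mbf H\mbf u_t$, $s_{it}:=e_{it}+v_{it}$, and $h_{it}:=\log s_{it}^2$.

\begin{assumption}[V]
Almost surely $s_{it}\neq0$, and $h_{it}=\chi_{it}+\xi_{it}$, where $\chi_{it}=\sum_{k\ge0}\mbf f_{ik}'\bm\varepsilon_{t-k}$, $\xi_{it}=\sum_{k\ge0}g_{ik}\nu_{i,t-k}$, and $\bm\varepsilon_t$ has fixed dimension $Q$. This decomposition satisfies (A1)--(A5), with its own blocks and orders.
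\end{assumption}

In results involving both panels, $p$ is admissible for both. Again $p=2$ always is.

\begin{remark}[Relation to the assumptions of BH]\label{rem:reading}
We refer to the July 2019 arXiv version of BH and discuss the levels; the volatilities are analogous. Three conditions need repair.
\begin{enumerate}
\item Their (L1.vii)--(L1.viii) sum fourth moments rather than cumulants. This would give $\E(\sum_{t\le T}u_{1t}^2)^2=O(T)$, contradicting Jensen's inequality.
\item The inequalities separating consecutive eigenvalues in their (L3) and (L5) run in the wrong direction.
\item Their (L4.v) bounds the determinant for every $(q+1)$-subvector. By compactness, an infinite family of filters as in (A1) contains arbitrarily close pairs, so this is impossible. We impose the bound only on the blocks used.
\end{enumerate}
We also add conditions that their proof uses without listing them. Their Lemma A1 needs the mixed cumulants of $\mbf u$ and $\mbf v$, which (A5) includes. They invert the sample variance of $Z_i$ uniformly in $i$, whence $\Var(v_{it})\ge c_0$. They work with known, common autoregressive orders, and they let the truncation lag grow. Conversely, we do not need rational common filters, any assumption on dynamic eigenvalues, the martingale condition, or the stability and rank conditions in their (L4).
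\end{remark}

\section{Estimation, consistency, and rates}\label{sec:est}

\subsection{Summary of estimation}

The estimators are those of BH. A filter is evaluated only at dates where all its inputs are available, so a few initial dates are lost. Sample moments and maxima over $t$ refer to the remaining dates.

\begin{enumerate}
\item[(\textit{L.i})] From $N$ consecutive observations, form $\wh{\bm\Gamma}_k:=N^{-1}\sum_t\mbf Y_t\mbf Y_{t-k}'$ and, for an integer bandwidth $B_T$,
\[
\wh\Sig(\theta):=\frac1{2\pi}\sum_{|k|<B_T}\Big(1-\frac{|k|}{B_T}\Big)e^{-\ii k\theta}\,\wh{\bm\Gamma}_k .
\]
\item[(\textit{L.ii})] Let $\wh\Sig^X(\theta)$ be the part of the spectral decomposition of $\wh\Sig(\theta)$ that belongs to its $q$ largest eigenvalues.
\item[(\textit{L.iii})] Put $\wh{\bm\Gamma}^X_k:=\mathcal A_k[\wh\Sig^X]$, where $\mathcal A_k[f]:=\frac{\pi}{B_T}\sum_{|a|\le B_T}e^{\ii k\theta_a}f(\theta_a)$ and $\theta_a:=\pi a/B_T$.
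\item[(\textit{L.iv})] Solve the Yule--Walker equations of order $S$ in each block to get $\wh{\mbf A}(L)$. Put $\wh{\mbf Y}^*_t:=\wh{\mbf A}(L)\mbf Y_t$.
\item[(\textit{L.v})] Let $\wh{\mbf H}$ be $\sqrt n$ times the $q$ leading unit eigenvectors of the sample covariance matrix of $\wh{\mbf Y}^*$. Put $\wh{\mbf u}_t:=n^{-1}\wh{\mbf H}'\wh{\mbf Y}_t^*$, $\wh{\mbf e}_t:=\wh{\mbf H}\wh{\mbf u}_t$, $\wh{\mbf B}(L):=\wh{\mbf A}(L)^{-1}\wh{\mbf H}$, and $\wh X_{it}:=\sum_{k\le\bar k_1}\wh{\mbf b}_{ik}'\wh{\mbf u}_{t-k}$.
\item[(\textit{L.vi})] Fit an autoregression $\wh c_i(L)$ of order $S'$ to $\wh Z_{it}:=Y_{it}-\wh X_{it}$, by least squares or Yule--Walker. Put $\wh v_{it}:=\wh c_i(L)\wh Z_{it}$ and $\wh d_i(L):=1/\wh c_i(L)$.
\item[(\textit{R})] Put $\wh s_{it}:=\wh e_{it}+\wh v_{it}$ and $\wh h_{it}:=\log\max(\wh s_{it}^{\,2},\kappa_T^2)$.
\item[(\textit{V})] Apply (\textit{L.i})--(\textit{L.vi}) to $\wh h$, with $Q$ factors, bandwidth $M_T$ and truncation lag $\bar k_1^*$. This yields $\wh{\mbf f}_{ik}$, $\wh{\bm\varepsilon}_t$, $\wh g_{ik}$ and $\wh\nu_{it}$.
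\end{enumerate}

\subsection{Consistency and rates}

The condition on the capping constant is that of BH.

\begin{assumption}[R]
For some $\varphi>1$, $\kappa_T\asymp\log^{-\varphi}T$, and the sets $\mathcal T_i:=\{t:|\wh s_{it}|<\kappa_T\}$ satisfy $\max_i|\mathcal T_i|=\oP(\sqrt T)$.
\end{assumption}

BH express their rates through
\[
\rho_{nT}:=\max\big(B_T/\sqrt T,\ 1/B_T,\ 1/\sqrt n\big),\qquad \tau_{nT}:=\max\big(B_TM_T/\sqrt T,\ M_T/\sqrt n\big).
\]
Note that $\rho_{nT}\ge T^{-1/4}$. The corrected rates and the capping error are
\[
\bar\rho:=\max\Big(\rho_{nT},\ \frac{n^{1/p}}{\sqrt T},\ \frac{n^{2/p}B_T}{T}\Big),\qquad
\bar\tau:=M_T\,\bar\rho\,\log^\varphi T+\frac1{M_T},\qquad
\Delta:=\max_{i,t}\big(\log\kappa_T^2-h_{it}\big)_+ .
\]

\begin{proposition}\label{prop:level}
Assume (A1)--(A5). Let $\bar\rho\to0$, $\bar k_1\le T/5$ and $\bar k_1/\log(1/\bar\rho)\to\infty$. Then, for a sign matrix $\mbf J$,
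\begin{enumerate}
\item[(a)] $\max_i\sum_{k\le\bar k_1}\|\wh{\mbf b}_{ik}-\mbf J\mbf b_{ik}\|=\OP(\bar\rho)$;
\item[(b)] $\max_t\|\wh{\mbf u}_t-\mbf J\mbf u_t\|=\OP(\bar\rho\log T)$;
\item[(c)] $\max_i\sum_{k\ge0}|\wh d_{ik}-d_{ik}|=\OP(\bar\rho)$;
\item[(d)] $\max_{i,t}|\wh v_{it}-v_{it}|=\OP(\bar\rho\log T)$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:vol}
Assume in addition (V) and (R). Let $M_T\to\infty$, $M_T\bar\rho\log^{1+\varphi}T\to0$, $\bar k_1^*\le T/5$ and $\bar k_1^*/\log(1/\bar\tau)\to\infty$. Then, for a sign matrix $\mbf S$,
\begin{enumerate}
\item[(a)] $\max_i\sum_{k\le\bar k_1^*}\|\wh{\mbf f}_{ik}-\mbf S\mbf f_{ik}\|=\OP(\bar\tau)$;
\item[(b)] $\max_t\|\wh{\bm\varepsilon}_t-\mbf S\bm\varepsilon_t\|=\OP(\bar\tau\log T+\Delta)$;
\item[(c)] $\max_i\sum_{k\ge0}|\wh g_{ik}-g_{ik}|=\OP(\bar\tau)$;
\item[(d)] $\max_{i,t}|\wh\nu_{it}-\nu_{it}|=\OP(\bar\tau\log T+\Delta)$.
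\end{enumerate}
\end{proposition}

The rates stated by BH for parts (a)--(d) are $\rho_{nT}\log^aT$ with $a=0,1,2,2$ for the levels. For the volatilities they are $\tau_{nT}\log^{a+\varphi}T$ with $a=3,4,5,5$, under the condition $B_T\ge cT^{1/4}$ for some $c>0$.

\begin{corollary}\label{cor}
Let $n=O(T^{p/4})$. In Proposition~\ref{prop:level}, the four rates of BH hold. In Proposition~\ref{prop:vol} with $B_T\ge cT^{1/4}$, their rates for (a) and (c) hold if $1/M_T=O(\tau_{nT}\log^{3+\varphi}T)$. Their rates for (b) and (d) hold if, moreover, $\Delta=\OP(\tau_{nT}\log^{4+\varphi}T)$.
\end{corollary}

Indeed, $n^{1/p}/\sqrt T=O(T^{-1/4})$ and $n^{2/p}B_T/T=O(B_T/\sqrt T)$, so $\bar\rho\asymp\rho_{nT}$. Also, $B_T\ge cT^{1/4}$ gives $M_T\rho_{nT}\asymp\tau_{nT}$. The next result shows that none of the three side conditions, on $n$, $M_T$ and $\Delta$, can be dropped.

\begin{proposition}\label{prop:counter}
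Let $B_T\asymp T^{1/4}$ and $\bar k_1,\bar k_1^*\asymp\log^2T$. Each of the following occurs in some model satisfying (A1)--(A5) and, where the volatility stage is concerned, (V) and (R).
\begin{enumerate}
\item[(i)] For given $\alpha\in(1/2,1]$ and $n\asymp T^\alpha$, the error in Proposition~\ref{prop:level}(a) is not $\oP(\sqrt{n/T})$. The same occurs for Proposition~\ref{prop:vol}(a).
\item[(ii)] For $n\asymp\sqrt T$ and $M_T\asymp\log T$, the error in Proposition~\ref{prop:vol}(a) is not $\oP(1/M_T)$.
\item[(iii)] For $n\asymp\sqrt T$ and $M_T\asymp T^{1/8}$, the errors in Proposition~\ref{prop:vol}(b) and (d) are not both $\oP(1)$.
\end{enumerate}
In (i) and (ii), this is already true of the terms $k=0,1$.
\end{proposition}

\begin{remark}[Size of the cross-section]
With $p=2$, Corollary~\ref{cor} asks for $n=O(\sqrt T)$. By part (i), the exponent $1/2$ cannot be raised for the levels. With $M_T\asymp T^{1/8}$, the rate of BH for the volatilities fails when $\alpha>3/4$.

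Larger panels are covered by larger $p$. If $p$ is even and the summability in (A5) holds for all orders up to $2p$, then $p$ is admissible. Indeed, a joint cumulant of products is the sum, over indecomposable partitions, of products of cumulants \citep[Theorem 2.3.2]{B01}. The cumulants of orders $2,\dots,p$ of the sum in \eqref{Mp} are therefore $O(|I|)$, and its $p$th moment is $O(|I|^{p/2})$. Summable cumulants of all orders thus allow any polynomial growth of $n$.
\end{remark}

\begin{remark}[Where the three terms were lost]
Appendix A.3 of BH exchanges a maximum over $i$ with an expectation. Near the end of Appendix A.4, the term $1/M_T$ is absorbed into a rate that need not dominate it. Finally, their uniform bound on $\wh h_{it}-h_{it}$ covers only uncapped dates, whereas (b) and (d) concern all dates.
\end{remark}

\section{Conclusions}\label{sec:conc}

Under the assumptions of Section~\ref{sec:mod} and the rate conditions of Section~\ref{sec:est}, consistency of the two-stage estimator follows from one lemma on a panel observed with error. The rates of BH hold under the three side conditions of Corollary~\ref{cor}, and can fail without any one of them. We have not determined whether the term $n^{2/p}B_T/T$ is sharp. In particular, with $p=2$ we leave open whether the original second-stage rates extend to $n\asymp T^\alpha$ with $1/2<\alpha\le3/4$. Data-driven choices of the autoregressive orders are not treated.

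\begin{thebibliography}{99}\small

\bibitem[Abbe et~al.(2020)]{AFWZ20}
Abbe, E., Fan, J., Wang, K., and Zhong, Y. (2020). Entrywise eigenvector analysis of random matrices with low expected rank. {\em Annals of Statistics}, 48:1452--1474.

\bibitem[Bai and Ng(2002)]{BN02}
Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models. {\em Econometrica}, 70:191--221.

\bibitem[Bai and Ng(2020)]{BN20}
Bai, J. and Ng, S. (2020). Simpler proofs for approximate factor models of large dimensions. arXiv:2008.00254.

\bibitem[Barigozzi et~al.(2024)]{BCO24}
Barigozzi, M., Cho, H., and Owens, D. (2024). FNETS: Factor-adjusted network estimation and forecasting for high-dimensional time series. {\em Journal of Business \& Economic Statistics}, 42:890--902. Numbering as in arXiv:2201.06110.

\bibitem[Barigozzi and Hallin(2016)]{BH16}
Barigozzi, M. and Hallin, M. (2016). Generalized dynamic factor models and volatilities: Recovering the market volatility shocks. {\em The Econometrics Journal}, 19:C33--C60.

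\bibitem[Barigozzi and Hallin(2020)]{BH20}
Barigozzi, M. and Hallin, M. (2020). Generalized dynamic factor models and volatilities: Consistency, rates, and prediction intervals. {\em Journal of Econometrics}, 216:4--34. Statements and numbering as in arXiv:1811.10045, version of July 2019.

\bibitem[Brillinger(2001)]{B01}
Brillinger, D.~R. (2001). {\em Time Series: Data Analysis and Theory}. SIAM.

\bibitem[Fan et~al.(2013)]{FLM13}
Fan, J., Liao, Y., and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. {\em Journal of the Royal Statistical Society, Series B}, 75:603--680.

\bibitem[Forni et~al.(2000)]{FHLR00}
Forni, M., Hallin, M., Lippi, M., and Reichlin, L. (2000). The generalized dynamic factor model: Identification and estimation. {\em The Review of Economics and Statistics}, 82:540--554.

\bibitem[Forni et~al.(2015)]{FHLZ15}
Forni, M., Hallin, M., Lippi, M., and Zaffaroni, P. (2015). Dynamic factor models with infinite-dimensional factor spaces: One-sided representations. {\em Journal of Econometrics}, 185:359--371.

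\bibitem[Forni et~al.(2017)]{FHLZ17}
Forni, M., Hallin, M., Lippi, M., and Zaffaroni, P. (2017). Dynamic factor models with infinite-dimensional factor space: Asymptotic analysis. {\em Journal of Econometrics}, 199:74--92.

\bibitem[Kittaneh(1985)]{K85}
Kittaneh, F. (1985). On Lipschitz functions of normal operators. {\em Proceedings of the American Mathematical Society}, 94:416--418.

\end{thebibliography}

\appendix
\renewcommand{\thelemma}{A\arabic{lemma}}

\section{Technical Appendix}\label{app:proof}

\subsection{Two deterministic lemmas}

For a real function $G$ and a Hermitian $n\times n$ matrix $\Sig$, put $\Phi_G(\Sig):=n^{-1}\Sig\,G(\Sig/n)\,\Sig$. This keeps the eigenvectors of $\Sig$ and replaces each eigenvalue $nx$ by $nx^2G(x)$.

\begin{lemma}\label{lem:matrix}
Let $G$ be bounded by $C$ and $C$-Lipschitz. Let $\Sig$ and $\mbf E$ be Hermitian, with $|\Sigma_{ij}|\le C$ and $|\mbf E|_0\le1$. Put $\bm\Pi:=n^{-1}G(\Sig/n)\Sig$. Then
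\[
\Phi_G(\Sig+\mbf E)-\Phi_G(\Sig)=\mbf E\bm\Pi+\bm\Pi\mbf E+\mbf W,
\]
where $|(\mbf E\bm\Pi)_{ij}|=|(\bm\Pi\mbf E)_{ji}|\le C|\mbf E|_i$ and $|W_{ij}|\le C(|\mbf E|_0+|\mbf E|_i^2+|\mbf E|_j^2)$.
\end{lemma}

\begin{proof}
Write $\wh\Sig:=\Sig+\mbf E$, $\mbf G:=G(\Sig/n)$ and $\wh{\mbf G}:=G(\wh\Sig/n)$. Let $(x_b,\mbf p_b)$ and $(\wh x_a,\wh{\mbf p}_a)$ be orthonormal eigensystems of $\Sig/n$ and $\wh\Sig/n$. Then
\[
|\wh{\mbf p}_a^\dag(\wh{\mbf G}-\mbf G)\mbf p_b|=|G(\wh x_a)-G(x_b)|\,|\wh{\mbf p}_a^\dag\mbf p_b|\le C|\wh x_a-x_b|\,|\wh{\mbf p}_a^\dag\mbf p_b|=Cn^{-1}|\wh{\mbf p}_a^\dag\mbf E\mbf p_b| .
\]
Summing squares gives $\|\wh{\mbf G}-\mbf G\|_F\le C|\mbf E|_0$. Expanding the product, the stated identity holds with
\[
n\mbf W=\wh\Sig(\wh{\mbf G}-\mbf G)\wh\Sig+\mbf E\mbf G\mbf E .
\]
Row $i$ and column $i$ have norm $\sqrt n|\mbf E|_i$ in $\mbf E$, and at most $C\sqrt n$ in $\Sig$. By Cauchy--Schwarz, $|(\mbf E\bm\Pi)_{ij}|\le C|\mbf E|_i$ and $|W_{ij}|\le C|\mbf E|_0(1+|\mbf E|_i)(1+|\mbf E|_j)+C|\mbf E|_i|\mbf E|_j$, which implies the claim.
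\end{proof}

For a matrix power series $\mbf a(L)$, let $\|\mbf a\|_{\ell^1}$ be the sum of the norms of its coefficients. This norm is submultiplicative.

\begin{lemma}\label{lem:ar}
Let $\mbf x_t$ be second-order stationary, of bounded dimension, with $\|\Cov(\mbf x_{t+k},\mbf x_t)\|\le C/(1+|k|)$. Let $\mbf a(L)$ have degree at most $S$, with $\mbf a(0)=\mbf I$ and $\mbf a(L)\mbf x_t$ uncorrelated with the past of $\mbf x$. Suppose that the covariance matrix $\bm{\mathcal C}$ of $\underline{\mbf x}_t:=(\mbf x_t',\dots,\mbf x_{t-S+1}')'$ satisfies $\|\bm{\mathcal C}^{-1}\|\le C$. Then, with constants depending only on these bounds:
\begin{enumerate}
\item[(i)] $\|\mbf a\|_{\ell^1}\le C$, and the $k$th coefficient of $\mbf a^{-1}$ has norm at most $C\phi^k$, for some $\phi<1$;
\item[(ii)] if $\wh{\mbf a}$ solves the Yule--Walker system after each entry has been changed by at most a small enough $\delta$, then $\|\wh{\mbf a}-\mbf a\|_{\ell^1}+\|\wh{\mbf a}^{-1}-\mbf a^{-1}\|_{\ell^1}\le C\delta$.
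\end{enumerate}
\end{lemma}

\begin{proof}
The companion matrix $\mbf K$ of $\mbf a$ satisfies $\mbf K^k=\Cov(\underline{\mbf x}_{t+k},\underline{\mbf x}_t)\,\bm{\mathcal C}^{-1}$, so $\|\mbf K^k\|\le C/(1+k)$. Hence $\|\mbf K^{k_0}\|\le1/2$ for a fixed $k_0$, and $\|\mbf K^k\|\le C\phi^k$. The $k$th coefficient of $\mbf a^{-1}$ is the top left block of $\mbf K^k$, which proves (i). The Yule--Walker system has bounded size, bounded entries and a bounded inverse, so $\|\wh{\mbf a}-\mbf a\|_{\ell^1}\le C\delta$. Finally, $\wh{\mbf a}^{-1}-\mbf a^{-1}=\sum_{j\ge1}\{\mbf a^{-1}(\mbf a-\wh{\mbf a})\}^j\mbf a^{-1}$.
\end{proof}

\subsection{Estimation of a panel observed with error}

\begin{lemma}\label{lem:main}
Let $Y$ satisfy (A1)--(A4) and \eqref{Mp}. Apply (L.i)--(L.vi), with bandwidth $B$ and truncation lag $\bar k\le T/5$, to any random array $\wt Y$ given on at least $3T/4$ consecutive dates. Let $\eta\to0$ be deterministic, with
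\[
\frac B{\sqrt T}+\frac1B+\frac1{\sqrt n}+\frac{n^{1/p}}{\sqrt T}+\frac{n^{2/p}B}{T}=O(\eta),\qquad \frac{\bar k}{\log(1/\eta)}\to\infty,\qquad [\wt Y-Y]_2=\OP(\eta/B).
\]
Then, for a sign matrix $\mbf J$,
\[
\max_i\Big(\sum_{k\le\bar k}\|\wh{\mbf b}_{ik}-\mbf J\mbf b_{ik}\|+\sum_{k\ge0}|\wh d_{ik}-d_{ik}|\Big)=\OP(\eta),
\]
and each of the arrays $x=\wh u-\mbf Ju$, $\wh e-e$, $\wh v-v$ satisfies
\[
[x]_2=\OP(\eta),\qquad [x]_\infty=\OP\big(\eta\log T+[\wt Y-Y]_\infty\big).
\]
\end{lemma}

\begin{proof}
\emph{Step 0: preliminaries.} By (A1) and (A3), the lag-$k$ covariances $\gamma_{ijk}$ of $X$, $Z$ and $Y$ satisfy
\begin{equation}\label{cov}
\sum_k(1+|k|)\,|\gamma_{ijk}|\le C,
\end{equation}
and the spectral density of $\mbf Z$ satisfies $\|\Sig^Z(\theta)\|\le C$. Lemma~\ref{lem:ar} applies to each block of $\mbf X$, by (A2). It also applies to each $Z_i$, whose spectral density is bounded below because $|c_i(z)|\le2^{S'}$ on $|z|=1$.

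From $\mbf A(z)\mbf B(z)=\mbf H$, the rows of $\mbf H$ are the bounded vectors $\mbf b_{i0}'$, and $\|\mbf b_{ik}\|\le C\phi^k$. For $|z|=1$, the same identity and (A3) give
\begin{equation}\label{gap}
\sqrt n\,\|\bm w\|=\|\mbf A(z)\mbf B(z)\bm w\|\le C\|\mbf B(z)\bm w\|,\qquad \bm w\in\mathbb C^q .
\end{equation}
So $\Sig^X(\theta)=(2\pi)^{-1}\mbf B(e^{-\ii\theta})\bm\Gamma^u\mbf B(e^{-\ii\theta})^\dag$ has rank $q$, and its nonzero eigenvalues are at least $c_1n$ for a constant $c_1>0$.

We use two elementary facts. First, the maximum of $m$ variables with $L^r$ norms at most $a$ is $\OP(m^{1/r}a)$. With $r=p$ and \eqref{Mp}, this gives $[Y]_2+[Z]_2=\OP(1)$. With $r=\log(nT)=O(\log T)$, it shows that $O(nT)$ variables with $\psi_1$ norms at most $a$ have maximum $\OP(a\log T)$. Second, by Cauchy--Schwarz, replacing an array $x$ by $\wt x$ changes every sample covariance, at every lag, by at most
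\begin{equation}\label{CS}
C\,[\wt x-x]_2\,\big([x]_2+[\wt x-x]_2\big).
\end{equation}

\emph{Step 1: common autocovariances.} Let $\mbf D_k$ be the lag-$k$ sample autocovariance matrix of the true panel $Y$ on the input dates, minus its expectation. Its entries have $L^p$ norm at most $C/\sqrt T$. Write
\[
\mbf E(\theta):=\wh\Sig(\theta)-\Sig^X(\theta)=\mbf D(\theta)+\mbf F(\theta),\qquad \mbf D(\theta):=\frac1{2\pi}\sum_{|k|<B}\Big(1-\frac{|k|}B\Big)e^{-\ii k\theta}\mbf D_k .
\]
The matrix $\mbf F$ has three parts. The effect of replacing $Y$ by $\wt Y$ is $\OP(\eta)$ uniformly over entries, by \eqref{CS}. The bias has entries $O(1/B)$, by \eqref{cov}. The last part is $\Sig^Z$, and $|\Sig^Z|_i\le C/\sqrt n$. Thus
\begin{equation}\label{DF}
\sup_\theta\max_i|\mbf F(\theta)|_i=\OP(\eta),\qquad \sup_\theta|\mbf D(\theta)|_0\le\sum_{|k|<B}|\mbf D_k|_0=\OP(B/\sqrt T),
\end{equation}
and so $\sup_\theta|\mbf E(\theta)|_0=\OP(\eta)$.

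Let $G(x)$ equal $0$ for $x\le c_1/4$, equal $1/x$ for $x\ge3c_1/4$, and be linear in between. Then $\Phi_G(\Sig^X)=\Sig^X$. By Weyl's inequality, the ordered eigenvalues of $\wh\Sig/n$ and $\Sig^X/n$ differ by at most $|\mbf E|_0$. Hence, with probability tending to one, $\Phi_G(\wh\Sig)=\wh\Sig^X$ at every frequency. Lemma~\ref{lem:matrix} and \eqref{DF} now give, uniformly in $i,j,\theta$,
\begin{equation}\label{expand}
\big|(\wh\Sig^X-\Sig^X-\mbf D\bm\Pi-\bm\Pi\mbf D)_{ij}\big|\le\OP(\eta)+C\big(|\mbf D|_i^2+|\mbf D|_j^2\big),
\end{equation}
where $\bm\Pi=\mbf B(\mbf B^\dag\mbf B)^{-1}\mbf B^\dag$, evaluated at $e^{-\ii\theta}$. It remains to average over the frequency grid.

For the quadratic terms, the lags $|k|<B$ are distinct modulo $2B$. The discrete Parseval identity therefore gives $\mathcal A_0[|\mbf D|_i^2]\le C\sum_{|k|<B}|\mbf D_k|_i^2$. The right side has $L^{p/2}$ norm at most $CB/T$, so its maximum over $i$ is $\OP(n^{2/p}B/T)$.

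For the linear terms, (A1) and \eqref{gap} show that the entries of $n\bm\Pi(\theta)$ and their derivatives are bounded. By Cauchy--Schwarz and Parseval, their Fourier coefficients have bounded absolute sums. That is, $\Pi_{lj}(\theta)=\sum_m\varpi_{ljm}e^{\ii m\theta}$ with $\sum_{l,m}|\varpi_{ljm}|\le C$. Now
\[
\mathcal A_k[(\mbf D\bm\Pi)_{ij}]=\frac1{2\pi}\sum_{l,m}\varpi_{ljm}\sum_{|r|<B}\Big(1-\frac{|r|}B\Big)\mathcal A_0[e^{\ii(k+m-r)\theta}]\,(\mbf D_r)_{il}.
\]
Since $\mathcal A_0[e^{\ii m\theta}]=2\pi\,\mathbb I(2B\text{ divides }m)+(-1)^m\pi/B$, the weights in the inner sum have total absolute value at most $4\pi$. The $L^p$ norm of the whole is therefore at most $C/\sqrt T$. Its maximum over the $O(n)$ pairs $(i,j)$ lying in a common block is $\OP(n^{1/p}/\sqrt T)$. The same holds for $\bm\Pi\mbf D$.

Finally, the entries of $\Sig^X$ have bounded derivatives by \eqref{cov}. For $|k|\le S$, the Riemann sum $\mathcal A_k[\Sig^X]$ thus differs from the true autocovariance $\bm\Gamma_k^X$ by $O(1/B)$ in each entry. So the entries of the diagonal blocks of $\wh{\bm\Gamma}_k^X-\bm\Gamma_k^X$ are uniformly $\OP(\eta)$. By Lemma~\ref{lem:ar}, uniformly over the blocks $\ell$,
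\begin{equation}\label{VAR}
\|\wh{\mbf A}^{(\ell)}-\mbf A^{(\ell)}\|_{\ell^1}+\|(\wh{\mbf A}^{(\ell)})^{-1}-(\mbf A^{(\ell)})^{-1}\|_{\ell^1}=\OP(\eta).
\end{equation}

\emph{Step 2: loadings.} Put $\mbf Y_t^*:=\mbf A(L)\mbf Y_t=\mbf H\mbf u_t+\mbf A(L)\mbf Z_t$. Since
\begin{equation}\label{Ystar}
\wh{\mbf Y}^*_t-\mbf Y^*_t=\wh{\mbf A}(L)(\wt{\mbf Y}_t-\mbf Y_t)+(\wh{\mbf A}(L)-\mbf A(L))\mbf Y_t,
\end{equation}
we have $[\wh Y^*-Y^*]_2=\OP(\eta)$. Let $\mbf E$ now be the sample covariance matrix of $\wh{\mbf Y}^*$ minus $\Sig:=\mbf H\bm\Gamma^u\mbf H'$. It again has three parts: the effect of replacing $Y^*$ by $\wh Y^*$, bounded by \eqref{CS}; the sampling error for $Y^*$, whose entries have $L^p$ norm at most $C/\sqrt T$ by \eqref{Mp}; and $\Var(\mbf A(L)\mbf Z_t)$, which has bounded spectral norm. Hence $\max_i|\mbf E|_i=\OP(\eta)$.

Fix $j\le q$. Let $G(x)$ equal $x^{-2}$ for $|x-\mu_j|\le c_0/4$, vanish for $|x-\mu_j|\ge c_0/2$, and be linear in between. By (A3), the $(i,l)$ entry of $\Phi_G(\Sig)$ is $H_{ij}H_{lj}$. By Weyl's inequality, that of $\Phi_G(\Sig+\mbf E)$ is $\wh H_{ij}\wh H_{lj}$ with probability tending to one. Lemma~\ref{lem:matrix} gives
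\[
\max_{i,l}|\wh H_{ij}\wh H_{lj}-H_{ij}H_{lj}|=\OP(\eta).
\]
As $\sum_lH_{lj}^2=n$, we can choose $l$ with $|H_{lj}|\ge1$. Taking $i=l$ shows that $\wh H_{lj}=J_jH_{lj}+\OP(\eta)$ for a sign $J_j$. Dividing by $\wh H_{lj}$ gives $\max_i|\wh H_{ij}-J_jH_{ij}|=\OP(\eta)$. Together with \eqref{VAR}, this proves the claim on $\wh{\mbf b}_{ik}$.

\emph{Step 3: common shocks.} We treat the two array norms together. Let $([\cdot],\lambda)$ be either $([\cdot]_2,1)$ or $([\cdot]_\infty,\log T)$, and put $\delta:=\eta\lambda+[\wt Y-Y]$. By Step 0 and (A4), $[Y]$, $[Y^*]$, $[Z]$ and $[u]$ are $\OP(\lambda)$. Define
\[
\bm\zeta_t:=n^{-1}\mbf H'\mbf A(L)\mbf Z_t,\qquad R_t:=\sum_{k>\bar k}\phi^k\|\mbf u_{t-k}\|.
\]
By (A4), $\|\zeta_{jt}\|_{\psi_1}\le C/\sqrt n$ and $\|R_t\|_{\psi_1}\le C\phi^{\bar k}=O(\eta)$. These arrays have a bounded number of rows, so $[\zeta]+[R]=\OP(\eta\lambda)$. We have the identities
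\begin{align}
\wh{\mbf u}_t-\mbf J\mbf u_t&=n^{-1}\wh{\mbf H}'(\wh{\mbf Y}_t^*-\mbf Y_t^*)+n^{-1}(\wh{\mbf H}-\mbf H\mbf J)'\mbf Y_t^*+\mbf J\bm\zeta_t,\nonumber\\
\wh X_{it}-X_{it}&=\sum_{k\le\bar k}\wh{\mbf b}_{ik}'(\wh{\mbf u}_{t-k}-\mbf J\mbf u_{t-k})+\sum_{k\le\bar k}(\wh{\mbf b}_{ik}-\mbf J\mbf b_{ik})'\mbf J\mbf u_{t-k}-\sum_{k>\bar k}\mbf b_{ik}'\mbf u_{t-k},\label{Xhat}
\end{align}
and the last sum is at most $CR_t$ in absolute value. The triangle inequality, applied in turn to \eqref{Ystar} and to these identities, shows that $[\wh Y^*-Y^*]$, $[\wh u-\mbf Ju]$ and $[\wh X-X]$ are $\OP(\delta)$. So is $[\wh e-e]$, which consists of the terms $k=0$ in \eqref{Xhat}. So is $[\wh Z-Z]$, because $\wh Z-Z=(\wt Y-Y)-(\wh X-X)$.

\emph{Step 4: idiosyncratic components.} By Step 3, $[\wh Z-Z]_2=\OP(\eta)$. By \eqref{CS} and \eqref{Mp}, the sample moments in (\textit{L.vi}) therefore differ from the autocovariances of $Z_i$ by $\OP(\eta)$, uniformly in $i$. Lemma~\ref{lem:ar} gives $\max_i(\|\wh c_i-c_i\|_{\ell^1}+\|\wh d_i-d_i\|_{\ell^1})=\OP(\eta)$. Finally,
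\[
\wh v_{it}-v_{it}=\wh c_i(L)(\wh Z_{it}-Z_{it})+(\wh c_i(L)-c_i(L))Z_{it},
\]
so $[\wh v-v]=\OP(\delta)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:level}}

Apply Lemma~\ref{lem:main} with $\wt Y=Y$, $B=B_T$ and $\eta=\bar\rho$. Besides (a)--(d), it gives
\begin{equation}\label{shat}
[\wh s-s]_2=\OP(\bar\rho),\qquad[\wh s-s]_\infty=\OP(\bar\rho\log T).
\end{equation}
\hfill$\square$

\subsection{Proof of Proposition \ref{prop:vol}}

For $\kappa>0$, the function $x\mapsto\log\max(x^2,\kappa^2)$ is $(2/\kappa)$-Lipschitz. With $\kappa=\kappa_T$, \eqref{shat} yields
\[
[\wh h-h]_\infty\le2[\wh s-s]_\infty/\kappa_T+\Delta=\OP(\bar\rho\log^{1+\varphi}T)+\Delta .
\]
With probability tending to one, $[\wh s-s]_\infty\le\kappa_T/2$. For $t\notin\mathcal T_i$, both $|\wh s_{it}|$ and $|s_{it}|$ are then at least $\kappa_T/2$, so $|\wh h_{it}-h_{it}|\le4|\wh s_{it}-s_{it}|/\kappa_T$. For $t\in\mathcal T_i$, the error is at most $|\log\kappa_T^2|+[h]_\infty=\OP(\log T)$. By (R), and since $\bar\rho\ge T^{-1/4}$ and $\varphi>1$,
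\[
[\wh h-h]_2\le4[\wh s-s]_2/\kappa_T+\OP(T^{-1/4}\log T)=\OP(\bar\rho\log^\varphi T)=\OP(\bar\tau/M_T).
\]
Now apply Lemma~\ref{lem:main} to the panel $h$, with input $\wh h$, $B=M_T$ and $\eta=\bar\tau$. Its first condition holds because each of the five terms is at most $M_T\bar\rho+1/M_T$.\hfill$\square$

\section{Counterexamples: proof of Proposition \ref{prop:counter}}\label{app:counter}

Nothing in Appendix~\ref{app:proof} depends on this section. A fair sign is a variable equal to $\pm1$ with equal probabilities.

\subsection{A family of models}

\emph{A one-factor panel.} Fix $\alpha\in(1/2,1]$ and $\sigma_\ell\in\{-1,0,1\}$ for $\ell\ge1$, and put $a_\ell:=\ell^{(1-1/\alpha)/2}\le1$. Let the marks $m_{\ell t}\in\{0,1\}$ be independent stationary Markov chains. At each date, with probability $\ell^{-1/\alpha}$, chain $\ell$ is redrawn from the law giving mass $1/(2\ell)$ to $0$; otherwise it stays put. Then
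\begin{equation}\label{marks}
a_\ell^2\sum_k|\Cov(m_{\ell t},m_{\ell,t-k})|\le1 .
\end{equation}
Given the marks, let $r_{\ell t}=\pm1$ be independent, with means $\frac12+\frac14\sigma_\ell a_\ell m_{\ell t}$. Put $\beta_\ell:=\E r_{\ell t}\in[\frac14,\frac34]$. Let $\varepsilon_t$ and $w_{\ell t}$ be fair signs, independent of each other and of all the above. Block $\ell$ of the panel $x$ consists of the two series
\[
r_{\ell t}\varepsilon_t=\beta_\ell\varepsilon_t+(r_{\ell t}-\beta_\ell)\varepsilon_t\qquad\text{and}\qquad\varepsilon_{t-1}+w_{\ell t}.
\]
Its common component $(\beta_\ell\varepsilon_t,\varepsilon_{t-1})'$ is a VAR(1), and the idiosyncratic components are mutually uncorrelated white noises. So (A1)--(A3) hold with $S=1$ and $S'=0$, after rescaling the factor. Hoeffding's inequality, given $\varepsilon_t$, yields (A4).

Given the marks, the shocks are centred and independent over time. A fourth-order cumulant therefore vanishes unless its dates coincide or form two pairs. In the second case it is the covariance of two conditional second moments. Each of these is a polynomial with bounded coefficients in at most two of the variables $a_\ell(m_{\ell t}-\E m_{\ell t})$, affine in each. Hence \eqref{marks} gives (A5).

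\emph{Returns with log-volatility $x$.} Put $h:=x$, and let $u_t$ be new independent fair signs. Give each block the common component $(u_t/2,u_{t-1})'$, so that its part of $\mbf e_t$ is $(u_t/2,0)'$. Given everything defined so far, draw $s_{it}=\pm\exp(h_{it}/2)$ independently, with mean $e_{it}$. This is possible because $\exp(-1/2)>1/2$. Put $Z_{it}=v_{it}:=s_{it}-e_{it}$. Then (A1)--(A4) and (V) hold.

Given $h$, the level shocks are centred and independent over time, and their second moments are constants or $\exp(h_{it})$ minus a constant. The law of each $h_{it}$ given the marks does not depend on the marks. So $\exp(h_{it})$ and $\exp(h_{js})$ are uncorrelated for $|t-s|\ge2$, which gives (A5).

Given the marks, the products in \eqref{Mp} for the levels are bounded, and their means do not depend on the marks. They split into a bounded number of families of independent variables. By Hoeffding's inequality, every $p$ is admissible for the levels. For $\sqrt T\lesssim n\lesssim T$, \eqref{shat} with $p=4$ then gives $[\wh s-s]_\infty=\OP(T^{-1/4}\log T)$. As $|s_{it}|\ge\exp(-1)$, (R) holds.

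Both panels have polynomial filters, martingale difference shocks, diagonal idiosyncratic covariances, and one common dynamic eigenvalue of exact order $n$. They therefore also meet the assumptions of BH that we dropped, read as in Remark~\ref{rem:reading}.

\subsection{The three failures}

For the panel $x$, let $\wh\beta_\ell$ be the estimated lag-0 loading of the first series of block $\ell$, divided by the estimated lag-1 loading of the second. Sign and scale cancel in this ratio. So any vanishing rate for the loadings at lags $0$ and $1$ is also a rate for $\max_\ell|\wh\beta_\ell-\beta_\ell|$.

\emph{Part (i).} Use $x$ either as the level panel or as the log-volatility panel. Draw the $\sigma_\ell$ as independent fair signs. For $n/4\le\ell\le n/2$, we have $a_\ell\asymp\sqrt{n/T}$. The event $m_{\ell1}=\dots=m_{\ell T}=0$ has probability at least $(2\ell)^{-1}(1-\ell^{-1/\alpha})^T\asymp1/n$. By independence, it occurs for some such $\ell$ with probability bounded away from zero.

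For the first such $\ell$, the sign $\sigma_\ell$ is still fair given the marks and the data. The two possible values of $\beta_\ell$ are at least $a_\ell/4$ apart. So $|\wh\beta_\ell-\beta_\ell|\ge a_\ell/8$ with conditional probability at least $1/2$. If the error were $\oP(\sqrt{n/T})$ for every fixed sequence $(\sigma_\ell)$, dominated convergence would give a contradiction.

\emph{Part (ii).} Take $\sigma_\ell=0$, so that $\beta_\ell=1/2$, and put $\omega:=1-1/M_T$. Let $\bar\Sig(\theta)$ be the spectral density of $\chi$ with the Bartlett weights inserted. All its $2\times2$ blocks equal
\[
\frac1{2\pi}\begin{pmatrix}1/4&\omega e^{\ii\theta}/2\\ \omega e^{-\ii\theta}/2&1\end{pmatrix}.
\]
The smaller eigenvalue of this matrix is $O(1/M_T)$. Its leading eigenvector is $(y,e^{-\ii\theta})'$, where $y>0$ solves $2\omega y^2+3y-2\omega=0$. Thus $y=\frac12-\frac3{10M_T}+O(M_T^{-2})$.

The decomposition in Step 1, now without kernel bias, gives
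\[
\sup_\theta\max_i|\wh\Sig(\theta)-\bar\Sig(\theta)|_i=\OP\big(M_TT^{-1/4}\log^\varphi T+M_T\sqrt{n/T}+1/\sqrt n\big)=\OP(T^{-1/5}).
\]
By Lemma~\ref{lem:matrix}, the rank-one truncations of $\wh\Sig$ and $\bar\Sig$ differ by $\OP(T^{-1/5})$ in every entry. In each block of the latter, $e^{\ii\theta}$ times the second row is $1/y$ times the first row. The second row of the Yule--Walker estimate is therefore $(1/y,0)+\OP(T^{-1/5})$. Hence $\wh\beta_\ell=y+\OP(T^{-1/5})$, and $M_T(\wh\beta_\ell-\beta_\ell)\to-3/10$ in probability.

\emph{Part (iii).} Take $\sigma_\ell=0$ and $\kappa_T=(\frac34\log T)^{-\varphi}$. Change the law of the i.i.d.\ variables $w_{1t}$ to one that is centred, bounded above, and satisfies
\[
\mathrm P\big(\exp\{(w_{1t}-1)/2\}<z\big)=\exp(-z^{-1/\varphi})\qquad\text{for small }z>0 .
\]
This law is sub-exponential. Only series $2$ is affected, and $e_{2t}=0$, so the construction and the checks of (A1)--(A5) and (V) remain valid. We have $|s_{2t}|\ge\exp\{(w_{1t}-1)/2\}$, with equality when $\varepsilon_{t-1}=-1$.

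By \eqref{shat}, with probability tending to one, every date in $\mathcal T_2$ satisfies $|s_{2t}|<(\frac23\log T)^{-\varphi}$, and the other sets $\mathcal T_i$ are empty. The expected number of such dates is at most $T^{1/3}$, so (R) holds.

On the other hand, the events $|s_{2t}|<(\frac78\log T)^{-\varphi}$ are independent, each with probability at least $T^{-7/8}/2$. With probability tending to one, one of them occurs at a date $t>T/2$. At that date,
\[
\wh h_{2t}-h_{2t}\ge\log\kappa_T^2-h_{2t}\ge2\varphi\log(7/6).
\]
Since the idiosyncratic order is zero, $\wh h-h=(\wh\chi-\chi)+(\wh\nu-\nu)$. By \eqref{Xhat} and Proposition~\ref{prop:vol}(a), $[\wh\chi-\chi]_\infty\le\OP(1)[\wh\varepsilon-\mbf S\varepsilon]_\infty+\oP(1)$. So the errors in (b) and (d) cannot both be $\oP(1)$.\hfill$\square$

\end{document}
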